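# Cooling Schedules and Sample Sizes for Sequential Monte Carlo Simulated Annealing: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much faster Sequential Monte Carlo Simulated Annealing (SMC-SA) may be cooled when its sample size grows. Suppose that iteration $k$ has temperature $T_k$, sample size $N_k$, and $r_k$ Metropolis moves per sample, and let $\Delta_k=1/T_k-1/T_{k-1}$. For regular schedules on a finite landscape with distinct objective values and critical depth $D$, we prove that SMC-SA converges to the global optimum if and only if $\sum_k r_k(1+N_k\Delta_k)e^{-D/T_k}=\infty$. For one sample this is Hajek's condition. With one move per iteration, $T_k=T_0/\log(k+1)$, and $N_k\asymp k^\alpha$, it reads $T_0\ge D/\max\{1,\alpha\}$. We also prove that ties in the objective matter only on the critical line, where they can make the criterion fail.

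## I. INTRODUCTION

The convergence of simulated annealing (SA) on a finite space is decided by one series. Hajek [10] proved that SA converges if and only if $\sum_k e^{-D/T_k}=\infty$, where $D$ is the depth of the deepest local optimum that is not global. Zhou and Chen [15] introduced SMC-SA, which reweights and resamples a population between Metropolis moves; a closely related method is population annealing [13]. Their sample size $N_k$ varies with the iteration, and their error bound suggests that a larger $N_k$ can pay for a larger increment $\Delta_k$. They prove convergence under logarithmic cooling when $N_k$ grows fast enough, and they observe that a fixed sample size also works in experiments. Their analysis, on a continuous space, assumes that any point can be proposed from any other, so it involves no barriers.

In this paper, we find the exact trade-off between cooling and sample size when there are barriers. We work in Hajek's setting and allow $r_k$ moves at iteration $k$, so that $r_k=1$ is the algorithm of [15]. The criterion is

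$$\sum_k r_k\,(1+N_k\Delta_k)\,e^{-D/T_k}=\infty. \tag{1}$$

For escaping from a trap, a population of $N_k$ samples is therefore worth $1+N_k\Delta_k$ chains.

Earlier results are of three kinds.

The first kind consists of error bounds. Giraud and Del Moral [9] obtain time-uniform concentration when each iteration makes enough moves to mix globally, a number exponential in $1/T_k$. Han, Iyer, and Slepčev [11] need only local mixing, and reach a prescribed error at a prescribed final temperature by keeping the relevant wells populated. Our question is whether the error tends to zero in a single run, which requires the population to recover a well that it has lost.

The second kind concerns genetic algorithms with fixed [1], [4], [7] or infinite [5] populations. Their selection does not weaken with the temperature increment, as that of SMC-SA does.

The third kind concerns resampling noise. Gessert, Janke, and Weigel [8] found that very small temperature steps harm population annealing under multinomial resampling, and Chopin et al. [2] study the related instability of particle filters.

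We know of no earlier necessary and sufficient condition for SMC-SA. The contributions of the paper are:

- The criterion (1) for regular schedules. It is necessary on every landscape. It is sufficient on every landscape off a critical line of schedules, and also on that line if the objective values are distinct.
- A proof that Hajek's condition is sufficient for arbitrary sample sizes, including fixed ones, with no regularity assumption.
- A five-state example showing that distinct values are needed on the critical line.

Section II recalls Hajek's theorem. Section III gives the algorithm and the assumptions. Section IV proves the criterion and compares SMC-SA with SA. Section V gives the example, and Section VI concludes.

## II. REVISITING HAJEK'S THEOREM

We maximize $H$ on a finite set $\mathcal X$. Let $H^*=\max H$, $U=H^*-H$, and $L=\max U$. A *level* is a value of $U$. The proposal matrix $g$ is symmetric and irreducible, with $g(x,x)\ge g_0>0$. An *edge* is a pair $x\ne y$ with $g(x,y)>0$, and its *height* is $h(x,y)=\max\{U(x),U(y)\}$. A Metropolis move at inverse temperature $\beta$ goes from $x$ to $y\neq x$ with probability $g(x,y)e^{-\beta(U(y)-U(x))^+}$.

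If $U(x)>0$, the *depth* $d(x)$ is the least $d\geq 0$ such that some path leads from $x$ to $\{U<U(x)\}$ within $\{U\le U(x)+d\}$. Let $D=\max_x d(x)$. We assume $D>0$.

**Theorem 1** (Hajek [10])**:** Let $0<b_1\le b_2\le\cdots\to\infty$, and let the $t$-th step of $(X_t)$ be a Metropolis move at inverse temperature $b_t$. Then $P(U(X_t)=0)\to1$ from every initial state if and only if $\sum_t e^{-Db_t}=\infty$.

## III. SMC-SA WITH LOCAL MOVES

Write $\beta_k=1/T_k$, $\beta_0=0$, and $\Delta_k=\beta_k-\beta_{k-1}$. Let $P_k$ be the Metropolis kernel at $\beta_k$.

**Algorithm 1: SMC-SA**

- Initialization: draw $N_0$ independent uniform samples $x_0^i$.
- At iteration $k\ge1$:
  - Importance Updating: give $x_{k-1}^i$ a weight proportional to $e^{-\Delta_kU(x^i_{k-1})}$.
  - Resampling: draw $N_k$ independent samples from the weighted population.
  - SA Move: apply $r_k\ge 1$ steps of $P_k$ independently to each sample, obtaining $x_k^1,\dots,x_k^{N_k}$.

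Let $\mu_k$ be the empirical distribution of the $x_k^i$, and let $\mathcal F_k$ be the full history up to iteration $k$. Given $\mathcal F_{k-1}$, the $x_k^i$ are i.i.d. with a law that we denote by $q_k$. We say that SMC-SA *converges* if $\mu_k(U=0)\to1$ in probability.

**Assumption 1:** $0<\beta_1\le\beta_2\le\cdots\to\infty$ and $\sup_k\Delta_k<\infty$.

Assumption 1 holds throughout. After rescaling $U$ and $\beta$, we may take $\Delta_k\le1/2$.

**Definition 1:** A positive sequence $(z_k)$ is *regular with index* $\eta$ if for every $\epsilon>0$ there is a constant $C$ such that
$$|\log(z_j/z_k)-\eta(\beta_j-\beta_k)|\le C+\epsilon(\beta_j-\beta_k),\qquad j\ge k\ge1 .$$

**Assumption 2:** The sequences $\Delta_k$, $N_k$, and $r_k$ are regular, and $N_k\Delta_k$ is either bounded or bounded away from zero.

This covers logarithmic cooling with polynomial $N_k$ and $r_k$, and linear $\beta_k$ with geometric $N_k$ and $r_k$. Additional factors that are powers of $\beta_k$ are allowed. We set
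$$n_k=N_k\Delta_k,\qquad \ell_k=r_k/\Delta_k,$$
and denote their indices by $\nu$ and $\lambda$. The *critical line* is $\lambda+\nu=D$.

The form of (1) is suggested by population genetics. A trapped population sends about $r_kN_ke^{-D\beta_k}$ samples over the barrier at iteration $k$. Such a sample has a selective advantage of order $\Delta_k$, so Kimura's formula [14] suggests that its descendants take over with probability of order $1/N_k+\Delta_k$. This heuristic ignores intermediate wells and is not used in the proofs.

## IV. CONVERGENCE ANALYSIS

Below, $c$ and $C$ are positive constants that do not depend on time indices or horizons. We write $\mu(\phi)=\sum_x\mu(x)\phi(x)$.

We count individual moves by $t$. Let $t_k=r_1+\dots+r_k$. For $t_{k-1}<t\le t_k$, put $b_t=\beta_k$ and $K_t=P_k$. Put $b_0=0$ and $\delta_t=b_t-b_{t-1}$. For a level $v$, define
$$\pi_t^v=e^{-b_t(U-v)},\qquad Q_t^v\phi=e^{-\delta_t(U-v)^+}K_t\phi,\qquad Q^v_{t,t'}=Q^v_{t+1}\cdots Q^v_{t'} .$$
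The measure $\pi_t^v$ is reversible for $K_t$, with
$$\pi^v_t(x)K_t(x,y)=g(x,y)e^{-b_t(h(x,y)-v)},\qquad x\ne y. \tag{2}$$
Let $\kappa$ be the least gap between two levels, and let $\varepsilon(b)=|\mathcal X|e^{-\kappa b}$.

For a level $u$, we also use the standard unnormalized particle measures [3]:
$$G_k=e^{-\Delta_k(U-u)},\qquad W_k=\prod_{j=1}^k\mu_{j-1}(G_j),\qquad \gamma_k=W_k\mu_k .$$
Then $W_k$ is $\mathcal F_{k-1}$-measurable, and
$$E[\gamma_k(\phi)\mid\mathcal F_{k-1}]=W_kq_k(\phi)=\gamma_{k-1}(G_kP_k^{r_k}\phi),\qquad E\gamma_k=\pi^u_{t_k}/|\mathcal X| . \tag{3}$$
Finally, for $m\geq 1$ let $k_m=\min\{k:\beta_k\ge m\}$ and $\tau_m=t_{k_m}$.

### A. The Terminal Level of the Population

The first lemma says that a weighted chain started at or below level $v$ keeps almost all its mass there.

**Lemma 1:** If $U(x)\le v$ and $t\le t'$, then
$$Q^v_{t,t'}(x,\cdot)\le\pi^v_{t'},\qquad Q^v_{t,t'}(x,\{U\le v\})\ge1-\varepsilon(b_t).$$

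*Proof of Lemma 1:* The unit mass at $x$ is dominated by $\pi_t^v$, and $\pi^v_{j-1}Q_j^v\le\pi_j^vK_j=\pi_j^v$. This proves the first bound. It follows that step $j$ removes mass at most $(\pi^v_{j-1}-\pi^v_j)(U>v)$. The total mass removed, plus the mass left in $\{U>v\}$, is therefore at most $\pi_t^v(U>v)\le\varepsilon(b_t)$. ■

The next lemma shows that the population always settles at one level.

**Lemma 2:** There is a random level $u_\infty$ such that the following hold for each level $u$.

(a) Almost surely on $\{u_\infty=u\}$, $W_k$ has a limit in $(0,\infty)$, $\mu_k(U<u)\to0$, and $\mu_{k_m}(U=u)\to1$. If $u_\infty=0$ almost surely, then SMC-SA converges.

(b) Given any history with $\mu_{k_0}(U\le u)=1$, the probability that $W_k\ge W_{k_0}/2$ for all $k\geq k_0$ is at least $1-C\varepsilon(\beta_{k_0})$.

*Proof of Lemma 2:* Fix $u$. Let $\phi_k=\lim_{t\to\infty}Q^u_{t_k,t}1$ and $y_k=\mu_k(\phi_k)\in[0,1]$. Then $\phi_{k-1}=\min\{G_k,1\}P_k^{r_k}\phi_k$, and Lemma 1 gives $\phi_k\ge1-\varepsilon(\beta_k)$ on $\{U\le u\}$.

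Put $A=\mu_{k-1}((1-G_k)^+)$ and $B=\mu_{k-1}((G_k-1)^+)$. By (3),
$$E[y_k\mid\mathcal F_{k-1}]\ge\frac{y_{k-1}+B(1-\varepsilon(\beta_{k-1}))}{1-A+B}\ge y_{k-1}+c\Delta_ky_{k-1}\mu_{k-1}(U>u)-C\Delta_k\varepsilon(\beta_{k-1}).$$
Hence
$$1-y_k+c\sum_{k_0<j\le k}\Delta_jy_{j-1}\mu_{j-1}(U>u)+C\sum_{j>k}\Delta_j\varepsilon(\beta_{j-1}),\qquad k\ge k_0, \tag{4}$$
is a nonnegative supermartingale. So almost surely $y_k$ converges and $\sum_j\Delta_jy_{j-1}\mu_{j-1}(U>u)<\infty$.

Let $u_\infty$ be the least level for which $\lim y_k>0$. It exists because $y_k=1$ for the top level. On $\{u_\infty=u\}$ we have $\sum_j\Delta_j\mu_{j-1}(U>u)<\infty$. For the next lower level, if there is one, $y_k\to0$. This gives $\mu_k(U<u)\to0$, and the convergent series for that level then gives $\sum_j\Delta_j\mu_{j-1}(U<u)<\infty$. Since $|\log\mu_{j-1}(G_j)|\le C\Delta_j\mu_{j-1}(U\ne u)$, the product $W_k$ has a limit in $(0,\infty)$.

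By (3), $E\gamma_k(U>u)\le e^{-\kappa\beta_k}$. Thus $\gamma_k(U>u)\to0$ in probability, and almost surely along $(k_m)$. This completes (a).

In (b), the process (4) starts below $C\varepsilon(\beta_{k_0})$. By the maximal inequality, with probability at least $1-C\varepsilon(\beta_{k_0})$ we have $\inf_{k\geq k_0}y_k\ge1/2$ and $\sum_{j>k_0}\Delta_j\mu_{j-1}(U>u)\le(\log2)/L$. Jensen's inequality gives $\log\mu_{j-1}(G_j)\ge-L\Delta_j\mu_{j-1}(U>u)$, and (b) follows. ■

We can now show that interaction never destroys convergence.

**Theorem 2:** If $\sum_kr_ke^{-D\beta_k}=\infty$, then SMC-SA converges for every sequence $(N_k)$.

*Proof of Theorem 2:* Fix a level $u>0$ and a number $R>0$, and let
$$\mathcal E=\{u_\infty=u,\ \sup\nolimits_kW_k\le R\}. \tag{5}$$
By Lemma 2, it suffices to prove $P(\mathcal E)=0$.

For $k\le j\le J$, let $\phi_j=Q^u_{t_j,t_J}1_{\{U<u\}}$. By (3), $\gamma_j(\phi_j)$ is a submartingale. Stop it at the first $j\ge k$ with $W_{j+1}>R$. On $\{W_k\le R\}$ the stopped process is bounded by $R$. On $\mathcal E$ its final value is $\gamma_J(U<u)$, which tends to zero as $J\to\infty$.

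Theorem 1 and Lemma 1 give $\liminf_J\phi_k\ge1-\varepsilon(\beta_k)$ on $\{U\le u\}$. Therefore
$$(1-\varepsilon(\beta_k))\,W_k\,\mu_k(U\le u)\le R\,P(\mathcal E^c\mid\mathcal F_k)\quad\text{on }\{W_k\le R\}.$$
Let $k=k_m\to\infty$. On $\mathcal E$, the left side has a positive limit, while the right side tends to zero by Lévy's zero-one law. Hence $P(\mathcal E)=0$. ■

### B. Necessity of the Criterion

In this subsection Assumption 2 holds. Fix a state $a$, its level $u=U(a)$, and a set $A$ with $a\in A\subset\{U\ge u\}$. We condition on the event that all samples are at $a$ at iteration $k_0$, which has positive probability. We normalize $W_{k_0}=1$.

Call a sample *marked* if its ancestral line has left $A$ at some move after iteration $k_0$. Let $Y_k$ be the marked fraction of the population, and let $\gamma'_k$ be the unmarked part of $\gamma_k$. Let $e_k(x)$ be the probability that $r_k$ steps of $P_k$ from $x$ leave $A$. Given $\mathcal F_{k-1}$, the count $N_kY_k$ is binomial with success probability
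$$p_k\le e^{L\Delta_k}Y_{k-1}+I_k/W_k,\qquad I_k=\gamma'_{k-1}(G_ke_k). \tag{6}$$
Induction gives $E\gamma'_k\le\pi^u_{t_k}1_A$.

For a horizon $J\le\infty$, define $\theta_k$ by
$$\frac1{\theta_k}=\sum_{j=k}^Je^{-L(\beta_j-\beta_k)}\frac{\Delta_j}{4(1+n_j)} .$$
This sum is bounded above. For a lower bound, keep the terms up to the first $j$ with $\beta_j-\beta_{k-1}\ge1$ and use the regularity of $n_j$. We obtain
$$c\le\theta_k\le\frac{C(1+n_k)}{\min\{1,\beta_J-\beta_{k-1}\}} . \tag{7}$$

The following lemma bounds the probability that marked samples survive resampling.

**Lemma 3:** Let $S$ be the first $k>k_0$ with $p_k>1/2$. Let $S'>k_0$ satisfy $\{S'=k\}\in\mathcal F_{k-1}$, and suppose $W_k\ge1/2$ for $k_0<k<S'$. Then
$$P(S\le J,\ S<S')+P(Y_J>0,\ J<S\wedge S')\le C\sum_{k_0<k\le J}\theta_kE[I_k;\,S'>k],$$
where the second term is omitted if $J=\infty$.

*Proof of Lemma 3:* If $NY$ is binomial with parameters $N$ and $p\le1/2$, then
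$$Ee^{-zY}\ge\exp\Big(-\frac{p}{1/z+1/(4N)}\Big),\qquad 0<z\le\infty, \tag{8}$$
where $e^{-\infty\cdot Y}=1_{\{Y=0\}}$. Indeed, concavity in $p$ gives $\log Ee^{-zY}\ge-pN\varphi(z/N)$ with $\varphi(w)=-2\log\frac{1+e^{-w}}2$. Also $\varphi'(w)=2/(1+e^w)\le(1+w/4)^{-2}$, so $\varphi(w)\le w/(1+w/4)$.

Put $z_k=e^{L\Delta_{k+1}}\theta_{k+1}$ for $k<J$, put $z_J=\infty$, and let $V_k=1-e^{-z_kY_k}$. Since $\Delta_k/(1+n_k)\le1/N_k$, we have $1/z_k+1/(4N_k)\ge1/\theta_k$. So (8) gives
$$E[V_k\mid\mathcal F_{k-1}]\le1-e^{-\theta_kp_k}\quad\text{on }\{S>k\}.$$
On $\{S=k\}$ we have $1-e^{-\theta_kp_k}\ge c$ by (7). On $\{S'>k\}$ we have $1-e^{-\theta_kp_k}\le V_{k-1}+2\theta_kI_k$ by (6). Consequently
$$E[V_k;\,S\wedge S'>k]+cP(S=k<S')\le E[V_{k-1};\,S\wedge S'>k-1]+2\theta_kE[I_k;\,S'>k].$$
Summing over $k$ and using $V_{k_0}=0$ proves the lemma. ■

**Theorem 3:** Under Assumption 2, if (1) fails, then $\liminf_kP(\max_iH(x_k^i)=H^*)<1$.

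*Proof of Theorem 3:* Choose $a$ with $d(a)=D$, and let $A$ be its connected component in $\{U<u+D\}$. Then $U\ge u>0$ on $A$, and every edge leaving $A$ has height at least $u+D$. The bound on $E\gamma_{k-1}'$, stationarity, and (2) give $EI_k\le|\mathcal X|r_ke^{-D\beta_k}$.

Let $\Gamma_k=\ell_k(1+n_k)e^{-D\beta_k}$, so that $\sum_k\Delta_k\Gamma_k<\infty$. Let $S'$ be the first $k>k_0$ with $W_k<1/2$. Lemma 2(b), Lemma 3, and (7) give
$$P(Y_J>0)\le C\varepsilon(\beta_{k_0})+C\sum_{k>k_0}\Delta_k\Gamma_k+C\Gamma_J\sum_{k\le J:\ \beta_J-\beta_{k-1}\le1}\frac{\Delta_k}{\beta_J-\beta_{k-1}} .$$
For $k<J$, the last summand is at most $\log\frac{\beta_J-\beta_{k-1}}{\beta_J-\beta_k}$. The last sum is thus at most $1+\log(1/\Delta_J)$, which is at most $C\beta_J$ by regularity.

Since $\sum_k\Delta_k/\beta_k=\infty$, we have $\liminf_J\beta_J\Gamma_J=0$. So if $k_0$ is large, then $P(Y_J>0)\le1/2$ for infinitely many $J$. Unmarked samples are not optimal, and the conditioning event has positive probability. ■

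### C. Sufficiency of the Criterion

In this subsection we suppose that Assumption 2 and (1) hold, and that $\sum_kr_ke^{-D\beta_k}<\infty$. Then $n_k$ is unbounded, and so
$$\inf_kn_k>0,\qquad\nu\ge0,\qquad\lambda\le D\le\lambda+\nu .$$
Fix $u>0$, $R$, and $\mathcal E$ as in (5). We will reduce the claim $P(\mathcal E)=0$ to a property of a deterministic backward recursion. The recursion is a discrete form of the log-Laplace equation for branching processes [6].

*Epoch* $m$ consists of the moves $\tau_m<t\le\tau_{m+1}$. Put $\bar n_m=n_{k_m}$ and $\bar\ell_m=\ell_{k_m}$. The increments $\Delta_k$ in an epoch add up to a number in $[1/2,3/2]$. Hence epoch $m$ has of order $\bar\ell_m$ moves, and
$$\sum_m\bar\ell_m\bar n_me^{-mD}=\infty. \tag{9}$$
For a move $t$ of iteration $k$, let $\rho_t=Re^L/(r_kN_{k-1})$. In epoch $m$, $\rho_t\asymp1/(\bar\ell_m\bar n_m)$. Let $\psi_\rho(z)=z/(1+\rho z)$. This function is increasing and concave, and $\psi_\rho\circ\psi_{\rho'}=\psi_{\rho+\rho'}$.

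For a horizon $M$, start from $f_{\tau_M}=f^+_{\tau_M}\equiv1/(1+R)$ and define, for $\tau_1<t\le\tau_M$,
$$f^+_{t-1}=e^{-\delta_t(U-u)}K_t\psi_{\rho_t}(f_t). \tag{10}$$
Here $f_t=f_t^+$, except at the times $\tau_m$ with $m<M$, where
$$\sigma_m=\min_{U(x)=u}f^+_{\tau_m}(x),\qquad f_{\tau_m}=f^+_{\tau_m}-\sigma_m1_{\{U=u\}} . \tag{11}$$

In the supremum norm, $1/\|f^+_{t-1}\|\ge e^{-L\delta_t}(1/\|f^+_t\|+\rho_t)$. Iterating from the end of epoch $m+1$ gives
$$0\le f_t\le f_t^+\le C\bar n_m,\qquad\tau_m\le t\le\tau_{m+1},\quad M\ge m+2. \tag{12}$$
Along a subsequence of horizons, these functions therefore converge to a solution of (10)–(12) defined for all $t\ge\tau_1$. Unless a horizon is mentioned, $f$ and $\sigma$ refer to this limit.

**Lemma 4:** If $\sum_m\sigma_m=\infty$, then $P(\mathcal E)=0$.

*Proof of Lemma 4:* Work first with horizon $M$. Let $\hat f_k=G_{k+1}P_{k+1}^{r_{k+1}}f_{t_{k+1}}$ for $k_1\le k<k_M$, and let $\hat f_{k_M}=1$. Jensen's inequality $K_t\psi_\rho(f)\le\psi_\rho(K_tf)$ and the bound $G_{k+1}\le e^L$ give $f^+_{t_k}\le\psi_{R/N_k}(\hat f_k)$.

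Since $1-e^{-w}\ge w/(1+w)$, on $\{W_k\le R\}$ we have
$$E[e^{-\gamma_k(\hat f_k)}\mid\mathcal F_{k-1}]=\big(1-q_k(1-e^{-W_k\hat f_k/N_k})\big)^{N_k}\le e^{-W_kq_k(f^+_{t_k})} .$$
By (3), $W_kq_k(f_{t_k})=\gamma_{k-1}(\hat f_{k-1})$. With $Z_m=W_{k_m}q_{k_m}(U=u)$, it follows that
$$\exp\Big(-\gamma_k(\hat f_k)+\sum_{2\le m<M,\ k_m\le k}\sigma_mZ_m\Big)\,1_{\{\max_{j\le k}W_j\le R\}},\qquad k_1\le k\le k_M,$$
is a supermartingale that starts at or below $1$. Thus $E[\exp(\sum_{2\le m<M}\sigma_mZ_m);\mathcal E]\le e^R$.

By Fatou's lemma, the limit solution satisfies $\sum_m\sigma_mZ_m<\infty$ almost surely on $\mathcal E$. But $q_{k_m}(U=u)=E[\mu_{k_m}(U=u)\mid\mathcal F_{k_m-1}]\to1$ on $\mathcal E$, by Lemma 2 and dominated convergence for conditional expectations along a filtration. So $Z_m$ has a positive limit on $\mathcal E$, and $P(\mathcal E)=0$. ■

To bound $f$ from below, we use the following comparison. Given a level $v$, a time $t'$, and $z>0$, set $z_{t'}=z$ and $z_{j-1}=e^{-\delta_j(v-u)}\psi_{\rho_j}(z_j)$. For any function $0\le\chi\le1$, concavity gives
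$$f_j\ge z_j\chi\quad\Longrightarrow\quad f^+_{j-1}\ge z_{j-1}Q^v_j\chi. \tag{13}$$
The scalar recursion has the solution
$$\frac1{z_t}=\frac{e^{(v-u)(b_{t'}-b_t)}}z+\sum_{t<j\le t'}\rho_je^{(v-u)(b_j-b_t)} . \tag{14}$$
For $\tau_m\le t\le\tau_{m+1}$, regularity bounds the sum in (14) by $C/\bar n_m$, provided that $v<u+\nu$ or $t'\le\tau_{m+1}$.

Suppose $f_{t'}\ge z$ on a set $B$. Iterating (13) shows that $f_t^+(x)/z_t$ is at least the $Q^v$-weight of those paths from $x$ at time $t$ to $B$ at time $t'$ that avoid level $u$ at all intermediate times $\tau_m$.

Call $x$ *strong* if $f_t(x)\ge c\bar n_m$ throughout epoch $m$ for all large $m$.

**Lemma 5:** Every state $x$ with $U(x)<u$ is strong.

*Proof of Lemma 5:* Apply the comparison with horizon $M$, $t'=\tau_M$, $B=\mathcal X$, $z=1/(1+R)$, and $v=U(x)$. By Lemma 1, the admissible paths have weight at least $1-\varepsilon(b_t)-\sum_{m:\tau_m>t}\varepsilon(m)$, which exceeds $1/2$ for large $t$. The first term in (14) vanishes as $M\to\infty$. ■

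The next lemma carries information across edges. Define
$$\bar f_m(x)=\sum_{\tau_m<t\le\tau_{m+1}}\rho_tf_t(x),\qquad \bar f_m(B)=\sum_{x\in B}\bar f_m(x),\qquad\Pi_m(B)=\sum_{x\in B}\pi^u_{\tau_m}(x)f_{\tau_m}(x).$$
Up to constants, $\bar f_m$ is the average of $f_t/\bar n_m$ over epoch $m$. It is bounded by (12). Let
$$B_0=\Big\{x:\sum_m\bar f_m(x)<\infty\Big\}.$$
By Lemma 5, $B_0\subset\{U\ge u\}$. If $x\notin B_0$, then $\bar f_m(x)\ge m^{-2}$ infinitely often, so
$$\text{infinitely many epochs } m \text{ contain a time } t' \text{ with } f_{t'}(x)\ge c\bar n_m/m^2. \tag{15}$$

**Lemma 6:** Let $\emptyset\ne B\ne\mathcal X$. Let a lowest edge leaving $B$ have height $h$ and endpoint $y\notin B$, and put $F_m=\bar\ell_m\bar n_me^{-m(h-u)}$. Then
$$\Pi_m(B)+|\mathcal X|\sigma_m\ge e^{-\bar f_m(B)}\Pi_{m+1}(B)+F_m\big(c\bar f_m(y)-C\bar f_m(B)\big). \tag{16}$$
Suppose also that $\sum_m\sigma_m<\infty$. If $B\subset B_0$, then for all $M$,
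$$\sum_{m\le M}F_m\bar f_m(y)\le C+C\sum_{m\le M}F_m\bar f_m(B). \tag{17}$$
Moreover, no edge of height less than $u+\lambda+\nu$ leaves $B_0$.

*Proof of Lemma 6:* Write $\tilde f_t=\psi_{\rho_t}(f_t)$. By (2) and (10),
$$\sum_{x\in B}\pi^u_{t-1}(x)f^+_{t-1}(x)=\sum_{x\in B}\pi^u_t(x)\tilde f_t(x)+\sum_{x\in B,\,x'\notin B}g(x,x')e^{-b_t(h(x,x')-u)}\big(\tilde f_t(x')-\tilde f_t(x)\big).$$
We have $f_te^{-\rho_tf_t}\le\tilde f_t\le f_t$, and $\rho_tf_t\le C$ by (12). So the first sum on the right is at least $\exp(-\rho_t\sum_Bf_t)\sum_B\pi_t^uf_t$. In epoch $m$, the second is at least $e^{-m(h-u)}(cf_t(y)-C\sum_Bf_t)$. Iterate over the epoch. The accumulated exponential factors lie between $e^{-\bar f_m(B)}\ge c$ and $1$, and (16) follows from (11).

If $B\subset B_0$, the factors $\exp(-\sum_{j<m}\bar f_j(B))$ are bounded away from zero. Multiplying (16) by them and summing makes the terms $\Pi_m$ telescope. This gives (17).

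Finally, suppose $B=B_0$ and $h<u+\lambda+\nu$. By regularity there is $\eta>0$ with $F_m/F_M\le Ce^{-\eta(M-m)}$ for $m\le M$. Then (17) gives
$$\bar f_M(y)\le Ce^{-\eta M}+C\sum_{m\le M}e^{-\eta(M-m)}\bar f_m(B_0).$$
The right side is summable in $M$, which contradicts $y\notin B_0$. ■

The last lemma is needed only when $U$ has ties. Its counting argument is in the spirit of the use of ordered values in consensus dynamics [12].

**Lemma 7:** There is $c_0>0$ such that, for all large $t$, all $t'\ge t$, and all $a$ of level $u$,
$$Q^u_{t,t'}(a,\{a\}\cup\{U<u\})\ge c_0 .$$

*Proof of Lemma 7:* Let $\omega_j=Q^u_{t,j}(a,\cdot)$, $\alpha_i=(g_0/(2|\mathcal X|))^{i-1}$, and $\eta=\alpha_{|\mathcal X|+1}/6$. Take $t$ with $\varepsilon(b_t)\le\eta$. If $\omega_j(U<u)\ge\eta$ for some $j\le t'$, then Lemma 1 for the next lower level gives $\omega_{t'}(U<u)\ge\eta/2$. So assume $\omega_j(U<u)<\eta$ for $t\le j\le t'$.

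For $0<\alpha\le1$, consider $\Phi_j=\sum_x\min\{\omega_j(x),\alpha\pi_j^u(x)\}$. The kernel $K_j$ cannot decrease this sum, because it preserves mass, order, and $\pi_j^u$. The weighting at step $j$ decreases it by at most $(\pi^u_{j-1}-\pi^u_j)(U>u)$. Hence $\Phi$ decreases by at most $\eta$ in total. The levels other than $u$ contribute at most $2\eta$ to it.

Suppose that at some time $i$ states of level $u$, including $a$, have mass at least $\alpha_i$. This holds at time $t$ with $i=1$. At every later time $j\le t'$,
$$\sum_{U(x)=u}\min\{\omega_j(x),\alpha_i\}\ge i\alpha_i-3\eta\ge(i-\tfrac12)\alpha_i,$$
so at least $i$ states of level $u$ have mass at least $\alpha_i/(2|\mathcal X|)$. If the mass at $a$ falls below this value, then at the first such time it is still at least $\alpha_{i+1}$, since $K_j(a,a)\ge g_0$. The supposition then holds for $i+1$. As $i\le|\mathcal X|$, we conclude that $\omega_{t'}(a)\ge\alpha_{|\mathcal X|+1}$. ■

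**Theorem 4:** Under the assumptions of this subsection, SMC-SA converges if $\lambda+\nu>D$ or if $H$ is one-to-one.

*Proof of Theorem 4:* By Lemmas 2 and 4, it suffices to derive a contradiction from $\sum_m\sigma_m<\infty$.

**Case 1: $\lambda+\nu>D$.** Then $\nu>0$. Every state $a$ of level $u$ is joined to $\{U<u\}$ by edges of height at most $u+D$, so $a\notin B_0$ by Lemma 6. By (15) and Lemma 5, there are arbitrarily large $t'$ with $f_{t'}\ge2$ on $B=\{a\}\cup\{U<u\}$.

Take $v=u$ and $z=2$. By (14), $z_j\ge1$ for all $j\le t'$ beyond a threshold that does not depend on $t'$. Since $Q_j^u1\le1$, backward induction with (11) and (13) gives, for these $j$,
$$f_j\ge z_j\Big(Q^u_{j,t'}1_B-\sum_{m:\ j\le\tau_m<t'}\sigma_m\Big)^+ .$$
By Lemma 7, $f_{\tau_m}(a)>0$ for all large $m$. This holds for every $a$ of level $u$, whereas (11) makes $f_{\tau_m}$ vanish at one of them.

**Case 2: $\lambda+\nu=D$ and $H$ is one-to-one.** Let $a$ be the state of level $u$.

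*Step 1: $a\in B_0$.* Let $t'$ lie in a late epoch $m$. Lemma 5 and (12) give $f_{t'}\ge cf_{t'}(a)$ on $\{U\le u\}$. The comparison with $v=u$ and $t=\tau_m$, together with Lemma 1 and (12), gives $\sigma_m=f^+_{\tau_m}(a)\ge cf_{t'}(a)$. Hence $\bar f_m(a)\le C\sigma_m/\bar n_m\le C\sigma_m$.

*Step 2: the barrier.* Every path from $a$ to $\{U<u\}$ leaves $B_0$, so Lemma 6 gives $d(a)=D$. Take a simple path that realizes $d(a)$. It visits the unique state $s$ of level $u+D$ exactly once. Let $A$ and $A'$ be the components of $\{U<u+D\}$ that contain its first and last states. Both are adjacent to $s$. By Lemma 6, $A\subset B_0$ and $A'\cap B_0=\emptyset$. In particular $a\notin A'$.

*Step 3: every $x\in A'$ with $U(x)<u+\nu$ is strong.* We use induction on $v=U(x)$. By Lemma 5 we may assume $v>u$. At late times $t'$ given by (15), the induction hypothesis gives $f_{t'}\ge z=c\bar n_m/m^2$ on $A'\cap\{U\le v\}$.

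Apply the comparison to paths that stay in $A'$. By Lemma 1 and (2), their weight is at least
$$1-\varepsilon(b_t)-|\mathcal X|\sum_{j>t}e^{-b_j(u+D-v)} .$$
This tends to $1$ as $t\to\infty$, because $u+D-v>\lambda$. The first term in (14) vanishes as $t'\to\infty$, because $v-u<\nu$. So $x$ is strong.

*Step 4: $\liminf_m\bar f_m(x)>0$ for every $x\in A'$.* Otherwise there is a subsequence along which $\bar f_m$ converges at every state and the set $B=\{x\in A':\lim\bar f_m(x)=0\}$ is nonempty. By Step 3, $U\ge u+\nu$ on $B$, and $B\ne A'$. A lowest edge leaving $B$ therefore ends at some $y\in A'\setminus B$ and has height less than $u+D$.

The corresponding $F_m$ grows exponentially, whereas $\Pi_m(B)\le C\bar n_me^{-\nu m}=e^{o(m)}$. Dividing (16) by $F_m$ gives $\bar f_m(y)\le C\bar f_m(B)+o(1)$. This tends to zero along the subsequence, which contradicts $y\notin B$.

*Step 5: the critical edge.* Let $x'\in A'$ be adjacent to $s$. The move from $s$ to $x'$ is always accepted, so (10) gives $f_{t-1}(s)\ge cf_t(x')$. By Step 4, $\bar f_{m-1}(s)+\bar f_m(s)\ge c$ for large $m$.

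Apply (17) with $B=A$, $y=s$, and $F_m=\bar\ell_m\bar n_me^{-mD}$. Since $F_{m-1}\asymp F_m$, we obtain
$$c\sum_{m\le M}F_m\le C+C\sum_{m\le M}F_m\bar f_m(A).$$
This is impossible, because $\bar f_m(A)\to0$ and $\sum_mF_m=\infty$ by (9). ■

### D. The Criterion and a Comparison with Simulated Annealing

The preceding results combine into the main theorem.

**Theorem 5:** Under Assumptions 1 and 2, consider the following statements:

(i) $\sum_kr_k(1+N_k\Delta_k)e^{-D/T_k}=\infty$;

(ii) SMC-SA converges;

(iii) $P(\max_iH(x_k^i)=H^*)\to1$.

For every $H$, (ii) implies (iii) and (iii) implies (i). The three statements are equivalent if $H$ is one-to-one, or if $\lambda+\nu\ne D$, or if $N_k\Delta_k$ is bounded.

*Proof of Theorem 5:* The first implication is immediate, and the second is Theorem 3. Assume (i). If $\sum_kr_ke^{-D\beta_k}=\infty$, which is automatic when $n_k$ is bounded, apply Theorem 2. Otherwise $\lambda+\nu\ge D$, and Theorem 4 applies. ■

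**Corollary 5.1:** Let $r_k=1$, $T_k=T_0/\log(k+1)$, and $N_k\asymp k^\alpha$ with $\alpha\ge0$. If $\alpha>1$ and $T_0=D/\alpha$, assume that $H$ is one-to-one. Then SMC-SA converges if and only if
$$T_0\ge\frac D{\max\{1,\alpha\}} .$$

*Proof of Corollary 5.1:* Here $\Delta_k\asymp1/k$ and $\lambda+\nu=\alpha T_0$. The terms of (1) are of order $(1+k^{\alpha-1})k^{-D/T_0}$. ■

**Corollary 5.2:** Under Assumption 2, if SMC-SA converges, then so does the single SA chain that makes $r_kN_k$ moves at each temperature $T_k$. The converse holds if $N_k$ is bounded, or if $\inf_k\Delta_k>0$ and $H$ is one-to-one.

*Proof of Corollary 5.2:* We always have $1+N_k\Delta_k\le CN_k$, and in the two stated cases $1+N_k\Delta_k\ge cN_k$. Now compare Theorems 1 and 5. ■

Table I lists four schedules with $r_k=1$. Each converges when $H$ is one-to-one, and each fails if $\beta_k$ is multiplied by a constant greater than $1$.

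| $\beta_k$ | $N_k$ | Function evaluations | Sequential moves |
|---|---|---|---|
| $D^{-1}\log(k+1)$ | constant | $e^{D/T}$ | $e^{D/T}$ |
| $D^{-1}\log(k+1)$ | $k$ | $e^{2D/T}$ | $e^{D/T}$ |
| $\alpha D^{-1}\log(k+1)$, $\alpha>1$ | $\lceil k^\alpha\rceil$ | $e^{(1+1/\alpha)D/T}$ | $e^{D/(\alpha T)}$ |
| $k$ | $\lceil e^{Dk}\rceil$ | $e^{D/T}$ | $1/T$ |

TABLE I. Order of the cost of reaching temperature $T$

**Remark 1:**

- In Corollary 5.1, a sample size that grows at most linearly has the same critical constant as a single chain.
- Each function evaluation is worth $1/N_k+\Delta_k$ moves of SA. This tends to zero in the regime $N_k\to\infty$, $\Delta_k\to0$ suggested by the bound in [15]. With increments of constant size, SMC-SA matches the total cost of SA while making only logarithmically many sequential moves.
- When (1) fails, the probability of failure may still be small if the early populations are large. Theorem 3 is therefore consistent with finite-accuracy bounds such as [11].

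## V. A COUNTEREXAMPLE WITH TIES

Hajek's theorem is unaffected by ties. For a population, two consecutive barriers of the same height can be harder to cross than one.

**Proposition 1:** Let $\mathcal X$ be the path $a,s,a',s',z$ with $U=(1,2,1,2,0)$. Let $g=1/3$ on each edge, with the remaining mass on the diagonal. Let
$$r_k=1,\qquad\beta_k=\log(k+1)+2\log\log(k+e),\qquad N_k=\lceil k\log(k+1)\rceil .$$
Then Assumptions 1 and 2 and condition (1) hold, but SMC-SA does not converge.

*Proof of Proposition 1:* We have $D=1$, $n_k\asymp\log k$, and $e^{-\beta_k}\asymp1/(k\log^2k)$. The assumptions and (1) follow.

Use the setting of Section IV-B with $A=\{a,s,a'\}$ and $J=\infty$. Let $\xi_k$ be the $\gamma_k$-mass of the unmarked samples whose ancestral line has left $a$ after iteration $k_0$, and let $\zeta_k=E[\xi_k\mid\mathcal F_{k-1}]$. Since $G_k\le1$ on $A$, and only samples at $a'$ can leave $A$,
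$$\zeta_k\le\xi_{k-1}+e^{-\beta_k}\gamma'_{k-1}(a),\qquad I_k\le e^{-\beta_k}\xi_{k-1},\qquad E\gamma'_{k-1}(a)\le1 .$$

Let $S'$ be the first $k>k_0$ with $W_k<1/2$ or $\zeta_k>1/4$. Given $\mathcal F_{k-1}$, the count $N_k\xi_k/W_k$ is binomial with success probability $\zeta_k/W_k$. So on $\{S'>k\}$, inequality (8) gives
$$E[e^{-\xi_k}\mid\mathcal F_{k-1}]\ge\exp\Big(-\frac{\zeta_k}{1+1/(8N_k)}\Big)\ge e^{-\zeta_k}+\frac{c\zeta_k}{N_k} .$$
It follows that
$$E[1-e^{-\xi_k};S'>k]+\frac c{N_k}E[\xi_k;S'>k]+cP\big(S'=k,\ \zeta_k>\tfrac14\big)\le E[1-e^{-\xi_{k-1}};S'>k-1]+e^{-\beta_k}.$$
Summing over $k$ and using Lemma 2(b), we find that
$$P(S'<\infty)+\sum_{k>k_0}\frac{E[\xi_k;S'>k]}{N_k}\to0\quad\text{as }k_0\to\infty .$$

By (7), $\theta_ke^{-\beta_k}\le C/N_{k-1}$. Lemma 3 therefore gives $P(S<\infty)\le1/2$ for large $k_0$. On the conditioning event, which has positive probability, we obtain $E\mu_k(z)\le Ep_k\le3/4$ for all $k>k_0$. ■

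## VI. CONCLUSION AND FUTURE RESEARCH

We proved that, for regular schedules on a finite landscape with distinct values, SMC-SA converges exactly when the series in (1) diverges. A large population helps to escape from traps only through the product $N_k\Delta_k$, which compares selection with resampling noise.

Three questions remain open. The first is the exact criterion on the critical line when there are ties; by Proposition 1 it must depend on more than $D$. The second is the extension to continuous spaces with proposals of bounded range. The third concerns low-variance resampling. We expect that it can replace $1+N_k\Delta_k$ by $N_k$ even when $\Delta_k\to0$, but the proofs here are specific to multinomial resampling.
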